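# The Smallest Isotropic Superposition Stencils with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty on derivatives of order $\nu$ is easily discretized by adding one-dimensional difference penalties along grid lines. Keeling and Bammer used the axes and diagonals in this way to estimate magnetic resonance coil sensitivities, and they observed that the resulting operators are inconsistent with their variational problem. It is determined here how far the inconsistency can be removed with further lattice directions and nonnegative weights. For $\nu\ge2$ the penalty itself is never recovered, but its polyharmonic field operator is recovered precisely when the directions and weights form a Hilbert identity. The least possible reach of the directions, in the maximum norm, is shown to be asymptotic to $\nu/\pi$ in every fixed dimension $N\ge2$. In the plane, for all large $\nu$, it equals either $\lceil\cot(\pi/2n)\rceil$, where $n=\lfloor\nu/2\rfloor+1$, or the next integer. The first value is taken outside a set of orders of density zero. The same statements give the least height of the integer linear forms in Hilbert's identity for $(x_1^2+\dots+x_N^2)^\nu$. Finally, explicit weights of least reach are given for the orders used in coil sensitivity estimation.

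## 1 Introduction

The sensitivity $c$ of a magnetic resonance surface coil is smooth, but it can be measured only where tissue gives a signal. It must therefore be extended from noisy and incomplete data. Keeling and Bammer [12] proposed to do this on a rectangle $\Omega\subset\mathbf R^N$ by minimizing

$$J(c)=\int_\Omega|mc-r|^2\,dx+\mu|c|^2_{H^\nu(\Omega)},\qquad |c|^2_{H^\nu(\Omega)}=\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\int_\Omega|\partial^\alpha c|^2\,dx. \tag{1.1}$$

Here $m$ and $r$ are the data, and the order $\nu\ge2$ is raised to follow a faster decay of the sensitivity. Related finite difference estimators remain in use [1].

One of the discretizations in [12] is especially simple. The one-dimensional operator of order $2\nu$, with its natural boundary conditions, is laid along every row, column and diagonal of the image, and the results are added. These *superposition* operators performed well. However, their Taylor expansions match neither the boundary conditions of (1.1) nor the operator $(-\Delta)^\nu$ in the field, that is, at cells away from the boundary. Finite elements were adopted instead. It is natural to ask whether superposition can be repaired with weights and further directions, and how far these directions must then reach.

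In the field, the question is to find nonnegative weights $w_v$ on short integer vectors $v$ such that

$$\sum_v w_v\,(v\cdot\xi)^{2\nu}=|\xi|^{2\nu},\qquad \xi\in\mathbf R^N. \tag{1.2}$$

Let $R_N(\nu)$ be the least integer $R$ for which this is possible with $|v|_\infty\le R$.

The existence of identities (1.2) is the main lemma in Hilbert's solution of Waring's problem [10]; see also [9]. They are equivalent to positive cubature rules on the sphere [15], [20], and they have been studied mainly with regard to the number of terms [8], [18]. Bajnok's theorem [2], [18] shows that the axes and diagonals do not suffice for $\nu=4$. Isotropy conditions of the same form govern the choice of velocities in lattice Boltzmann models [5]. For anisotropic second order operators, the relation between positive weights and stencil width goes back to Motzkin and Wasow [17].

The order of growth of $R_N(\nu)$ can be read from known results. Mhaskar, Narcowich and Ward [16] showed that positive rules exist on all sufficiently dense sets of nodes, and this gives $R_N(\nu)\le K_N\nu$ with an unspecified constant. Conversely, the nodes of a positive trigonometric rule cannot leave a long gap [19], whereas lattice directions leave a gap beside each axis. This gives a linear lower bound. No determination of the constant appears to have been made, even for $N=2$.

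In this work, it is shown that the gap beside the axes is essentially the only obstruction. For every fixed $N\ge2$,

$$\lim_{\nu\to\infty}\frac{R_N(\nu)}{\nu}=\frac1\pi, \tag{1.3}$$

and for all $\nu$ outside a set of density zero,

$$R_2(\nu)=\Big\lceil\cot\frac{\pi}{2\lfloor\nu/2\rfloor+2}\Big\rceil. \tag{1.4}$$

For the remaining large $\nu$, the planar reach exceeds (1.4) by at most one.

Section 2 relates superposition to (1.2) and identifies the penalty which it actually discretizes. Section 3 treats the plane, where a Schur function is used to steer a quadrature rule around the widest gaps between Farey directions. Section 4 treats all dimensions by Poisson summation and a sampling inequality for lattice directions. Explicit weights are listed in Section 5, and Section 6 contains a summary and the questions left open.

## 2 Superposition Formulation

In this section, weighted superpositions are defined, and their consistency is examined both in the field and at the level of the penalty. It is assumed throughout that $N\ge2$ and $\nu\ge2$.

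Let $\Omega$ be divided into cubic cells of width $h$, with cell values $\bar C=\{C_\kappa\}$. For a nonzero $v\in\mathbf Z^N$, set $\delta_vC_\kappa=C_{\kappa+v}-C_\kappa$. Given finitely many weights $w_v$, define the symmetric matrix $A_h$ by

$$\bar C^{\mathsf T}A_h\bar C=h^{-2\nu}\sum_vw_v\sum_\kappa(\delta_v^\nu C_\kappa)^2. \tag{2.1}$$

The inner sum extends over those $\kappa$ for which $\kappa,\kappa+v,\dots,\kappa+\nu v$ all belong to the grid. With unit weights on $(1,0)$, $(0,1)$ and $(1,\pm1)$, this gives the operators $\tilde B_h$, $\tilde T_h$ and $\tilde Q_h$ of [12] for $\nu=2,3,4$.

The *reach* is the largest $|v|_\infty$ with $w_v\ne0$. A superposition of reach $R$ has a field stencil extending $\nu R$ cells from its center. Nonnegative weights make (2.1) a sum of convex penalties. For distinct primitive directions, they are also necessary if (2.1) is to be nonnegative on every mask of cells, since only one term survives on a mask consisting of $\kappa,\dots,\kappa+\nu v$.

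If $\bar C$ samples a smooth function $c$, then at field cells

$$A_h\bar C=(-1)^\nu\sum_vw_v\,(v\cdot\nabla)^{2\nu}c+\mathcal O(h^2).$$

Thus $A_h$ is consistent with $(-\Delta)^\nu$ in the field exactly when (1.2) holds. Moreover, as $h\to0$, the discrete penalty $h^N\bar C^{\mathsf T}A_h\bar C$ tends to

$$E(c)=\sum_vw_v\int_\Omega|(v\cdot\nabla)^\nu c|^2\,dx.$$

The field condition leaves no freedom in this limit.

**Theorem 2.1** *If real weights satisfy (1.2), then*

$$E(c)=\sum_{0\le j\le\nu/2}\gamma_j\,|\Delta^jc|^2_{H^{\nu-2j}(\Omega)},\qquad \gamma_j=\binom{\nu}{2j}^2\frac{((2j-1)!!)^2\,(\nu-2j)!}{(2\nu-1)!!}. \tag{2.2}$$

*No real weights give $E(c)=|c|^2_{H^\nu(\Omega)}$ for all smooth $c$.*

*Proof:* Let $g$ be a standard Gaussian vector, so that $\mathbf E(g\cdot\xi)^{2\nu}=(2\nu-1)!!\,|\xi|^{2\nu}$. The powers $(v\cdot\xi)^{2\nu}$ span the forms of degree $2\nu$ in $v$. Hence (1.2) implies $\sum_vw_vp(v)=\mathbf Ep(g)/(2\nu-1)!!$ for every such form $p$.

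Apply this to $p(v)=|(v\cdot\nabla)^\nu c(x)|^2$ and expand the expectation by Wick's formula. There are $[\binom\nu{2j}(2j-1)!!]^2(\nu-2j)!$ pairings with $j$ pairs inside each of the two factors. Each contributes the squared norm of the tensor $D^{\nu-2j}\Delta^jc(x)$. This proves (2.2).

Suppose that $E(c)=|c|^2_{H^\nu(\Omega)}$ for all $c$. The choice $c=(\xi\cdot x)^\nu$ gives (1.2). A harmonic polynomial of degree $\nu$ in (2.2) then gives $\gamma_0=1$, whereas $\gamma_0=\nu!/(2\nu-1)!!<1$. ■

For $\nu=2$, the integrand in (2.2) is $\frac23|D^2c|^2+\frac13|\Delta c|^2$. The boundary condition $\partial_n^2c=0$ is therefore replaced by $2\partial_n^2c+\Delta c=0$. This is the mechanism of the Cauchy relations in elasticity [13]. The penalty (2.2) is a multiple of the spherical mean of squared directional derivatives, a quantity also used in [11]. Like the penalty in (1.1), it is isotropic and vanishes exactly on polynomials of degree less than $\nu$.

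Now let $\sigma$ be the normalized measure on the unit sphere. The following standard reformulation [15], [20] is used in all later proofs.

**Lemma 2.2** *For a finite set $V\subset\mathbf Z^N\setminus\{0\}$, the following are equivalent.*

*(a) Identity (1.2) holds with nonnegative weights supported on $V$.*

*(b) There are $\lambda_v\ge0$ with $\sum_{v\in V}\lambda_vp(v/|v|)=\int p\,d\sigma$ for all forms $p$ of degree $2\nu$.*

*(c) Every form $p$ of degree $2\nu$ which is nonnegative on $V$ satisfies $\int p\,d\sigma\ge0$.*

*Proof:* The integral $\int(\theta\cdot\xi)^{2\nu}d\sigma(\theta)$ is a positive multiple of $|\xi|^{2\nu}$, and these powers span the forms. Hence (a) and (b) are equivalent, with $\lambda_v$ proportional to $w_v|v|^{2\nu}$. Farkas' lemma gives the equivalence of (b) and (c). ■

Since (1.2) is a linear system with integer coefficients, a basic feasible solution is rational. Thus $R_N(\nu)$ is also the least height in Hilbert's identity with nonnegative rational coefficients. Setting $\xi_3=\dots=\xi_N=0$ in (1.2) shows that

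$$R_N(\nu)\ge R_2(\nu). \tag{2.3}$$

## 3 Analysis in the Plane

In this section, $R_2(\nu)$ is bounded from below for all orders, and the bound is shown to be attained for almost all of them.

Set $n=\lfloor\nu/2\rfloor+1$. Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, with $|t|$ denoting the distance to $0$, and let $\mathcal T_n$ be the real trigonometric polynomials of degree less than $n$. A positive measure on $\mathbf T$ is called *exact* if it assigns to each member of $\mathcal T_n$ its mean value.

Binary forms of degree $2\nu$ restrict on the circle to the trigonometric polynomials of degree at most $\nu$ in $2\theta$, where $\theta$ is the polar angle. In Lemma 2.2(c), with $V=\{0<|v|_\infty\le R\}$, a form may be averaged with its rotation through a right angle. What remains is an arbitrary member of $\mathcal T_n$ in the variable $\phi=4\theta$. In this variable the available directions are

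$$F_R=\{\pm4\arctan(a/b):\ a,b\in\mathbf Z,\ 0\le a\le b,\ 1\le b\le R\}\subset\mathbf T.$$

Hence $R_2(\nu)\le R$ if and only if every $T\in\mathcal T_n$ which is nonnegative on $F_R$ has nonnegative mean. Equivalently, $F_R$ carries an exact measure.

The lower bound is an instance of the classical separation of quadrature nodes [19]. Its short proof is included.

**Theorem 3.1** *For every $\nu\ge2$, $R_2(\nu)\ge\cot(\pi/2n)$.*

*Proof:* The claim is trivial for $n=2$. For $n\ge3$, define

$$T(\phi)=\frac{1-\cos n\phi}{\cos(2\pi/n)-\cos\phi}.$$

This belongs to $\mathcal T_n$, and its zeros are the $n$ points $2\pi j/n$. Its mean equals its average over these points and is therefore zero. Also, $T\ge0$ for $|\phi|\ge2\pi/n$.

Suppose that $R<\cot(\pi/2n)$. Then all nonzero points of $F_R$ satisfy $|\phi|>2\pi/n$, so $T\ge0$ on $F_R$. An exact measure on $F_R$ would be supported on the zeros of $T$. By discrete Fourier inversion, it would give mass $1/n$ to each of them. This is impossible because $2\pi/n\notin F_R$. ■

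The proof uses only the absence of a gap longer than $2\pi/n$, and in general this condition is far from sufficient. For small $\delta>0$, the set where $\cos(n-1)\phi\ge\delta$ has gaps of about half that length, yet it carries no exact measure. For lattice directions, however, the bound is sharp in the following sense.

**Theorem 3.2** *For every $\varepsilon>0$ and all sufficiently large $\nu$,*

$$\Big\lceil\cot\frac\pi{2n}\Big\rceil\le R_2(\nu)\le\Big\lceil\cot\frac\pi{2n}+\varepsilon\Big\rceil. \tag{3.1}$$

*Consequently, (1.4) holds for all $\nu$ outside a set of density zero.*

Since $\cot(\pi/2n)=2n/\pi+o(1)$, it suffices for the upper bound to fix $0<\varepsilon\le1$ and to treat

$$R=\lceil2n/\pi+\varepsilon\rceil. \tag{3.2}$$

Three lemmas are needed. In the rest of this section, $\lesssim$ indicates an absolute constant. An integer $H\ge2$ will be chosen in terms of $\varepsilon$, and $o(1)$ refers to $n\to\infty$ with $\varepsilon$ and $H$ fixed.

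A component of $\mathbf T\setminus F_R$ is called a *gap*. It is *wide* if it has an endpoint in $F_H$, and *narrow* otherwise. The gap lengths are given as follows.

**Lemma 3.3** *The gaps adjacent to $0$ have length less than $2\pi/(n+\pi\varepsilon/2)$. Those adjacent to $\pi$ have length $(\pi+o(1))/n$. All other wide gaps have length at most $(4\pi/5+o(1))/n$. A narrow gap $I$ satisfies*

$$|I|\le\frac{4\pi}{n}\min\Big(|t|,\frac1H\Big),\qquad t\in I. \tag{3.3}$$

*Proof:* The gaps at $0$ have length $4\arctan(1/R)<4/R$, which gives the first claim.

Neighboring Farey fractions $a/b$ and $a'/b'$ of order $R$ differ by $1/(bb')$, and $b+b'>R$ [7]. If $a/b$ is fixed, then $b'=R+\mathcal O(1)$. The adjacent gaps therefore have length

$$\frac{2\pi+o(1)}n\cdot\frac b{a^2+b^2}.$$

The last factor is $1/2$ for $a/b=1$, and it is at most $2/5$ for $0<a/b<1$.

For a narrow gap with $a/b<a'/b'$, put $b_0=\min(b,b')>H$. Then $|I|\le4/(bb')\le8/(Rb_0)\le4\pi/(nb_0)$. Since $a\ge1$, it also holds that $1/b_0\le a'/b'\le2a/b\le2\tan(|t|/4)\le|t|$ for $t\in I$. ■

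Define the arcs $U_\phi=\{t:|t-\phi|<4\pi/n\}$. The next lemma controls a polynomial on such an arc by its values outside the arc.

**Lemma 3.4** *For $n\ge16$, $T\in\mathcal T_n$ and $\phi\in\mathbf T$,*

$$\sup_{U_\phi}\big(|T|+n^{-2}|T''|\big)\lesssim n\int_{\mathbf T\setminus U_\phi}\frac{|T(t)|\,dt}{(1+n|t-\phi|)^4}. \tag{3.4}$$

*Also, every exact measure $\lambda$ satisfies $\lambda(U_\phi)\lesssim1/n$.*

*Proof:* Take $\phi=0$ and $j=\lfloor n/4\rfloor$, and let

$$Z(t)=\Big(\frac{\sin(jt/2)}{j\sin(t/2)}\Big)^4.$$

Then $Z\in\mathcal T_n$, $0\le Z\lesssim(1+n|t|)^{-4}$, and $Z\ge(2/\pi)^4$ on $U_0$. Integrating $Z$ against $\lambda$ proves the second claim.

The product $Q=TZ$ has degree at most $2n$. By Bernstein's inequality for $Q$ and $Z$, the left side of (3.4) is $\lesssim\|Q\|_\infty$. The Remez inequality [4, Section 5.1] states that a trigonometric polynomial of degree $d$ is bounded by $e^{4ds}$ times its supremum outside any set of measure $s\le\pi/2$. Hence $\|Q\|_\infty\lesssim\max_{\mathbf T\setminus U_0}|Q|$.

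By Bernstein's inequality again, $|Q|\gtrsim\|Q\|_\infty$ on an arc of length $\gtrsim1/n$ in $\mathbf T\setminus U_0$. Thus $\|Q\|_\infty\lesssim n\int_{\mathbf T\setminus U_0}|T|Z\,dt$. ■

Now define

$$G=\mathbf T\setminus\bigcup_{\rho\in F_H}U_\rho,\qquad\omega(t)=(|t|+1/n)^{3/2}.$$

The main step is to construct an exact measure which avoids the wide gaps and is spread out elsewhere. The description of exact measures by Schur functions is classical [6], [19]. The particular function below is built for the Farey directions.

**Lemma 3.5** *For all sufficiently large $n$, there is an exact measure $\lambda$ which vanishes on every wide gap and satisfies $d\lambda\gtrsim\varepsilon\,\omega(t)\,dt$ on $G$.*

*Proof:* The measure is obtained from a function $\Theta(z)=z^n\Phi(z)B(z)$ on the unit disk. The factor $\Phi$ supplies the density, and $B$ adjusts the phase at the points of $F_H$.

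*The outer factor.* For $0<\eta\le1$, let $\psi(t)=\eta|t|^{3/2}$ on $G$ and $\psi=0$ elsewhere. Set

$$\Phi(z)=\exp\Big(-\frac1{2\pi}\int_{\mathbf T}\frac{e^{it}+z}{e^{it}-z}\,\psi(t)\,dt\Big).$$

Then $|\Phi|\le1$, and its boundary modulus is $e^{-\psi}$ almost everywhere. Since $\psi$ is even, $\Phi$ has real coefficients and $\Phi(\pm1)=1$. Across each arc $U_\rho$, $\rho\in F_H$, it continues analytically with modulus one, and there

$$\frac d{d\phi}\arg\Phi(e^{i\phi})=\frac1{4\pi}\int_G\frac{\psi(t)\,dt}{\sin^2((t-\phi)/2)}\ge0. \tag{3.5}$$

If $|\phi|\le2\pi/n$, then $|t-\phi|\ge|t|/2$ on $G$. Because $|t|^{-1/2}$ is integrable, (3.5) is then at most $K_0\eta$. If $|\phi-\rho|\le2\pi/n$ for any $\rho\in F_H$, then $|t-\phi|\ge2\pi/n$ on $G$, and (3.5) is at most $K_0\eta n$. Here $K_0\ge1$ is an absolute constant. Fix $\eta=\varepsilon/(20K_0)$.

*The Blaschke factor.* For $|a|<1$, let

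$$b_a(z)=\frac{1-\bar a}{1-a}\cdot\frac{z-a}{1-\bar az}.$$

Then $b_a(1)=1$, and $\arg b_a(e^{i\phi})$ increases at the rate $(1-|a|^2)/|e^{i\phi}-a|^2$. Put $\ell=n^{-1/2}$ and $a=(1-\ell)e^{i(\rho+\tau\ell)}$, with $\rho\in F_H\setminus\{0\}$ and $|\tau|\le20$. Uniformly in $\tau$,

$$b_a(e^{i\rho})=-\frac{1-i\tau}{1+i\tau}+o(1),\qquad b_a(e^{i\rho'})=1+o(1)\quad\text{for }\rho'\in F_H\setminus\{\rho\}.$$

As $\tau$ varies, the first expression comes within an angle $\pi/20$ of every point of the unit circle.

For each $\rho\in F_H\cap(0,\pi)$, choose $\tau$ so that $e^{in\rho}\Phi(e^{i\rho})b_a(e^{i\rho})$ lies within an angle $\pi/20+o(1)$ of $-1$. Let $B$ be the product of the corresponding pairs $b_ab_{\bar a}$. If $n$ is odd, include also the factor $b_{\ell-1}$, which equals $-1$ at $z=-1$. Then $\Theta$ has real coefficients, and:

- $\Theta(1)=\Theta(-1)=1$;
- at all other $\rho\in F_H$, the value $\Theta(e^{i\rho})$ lies within an angle $\pi/20+o(1)$ of $-1$.

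The argument of $B$ increases at a rate which is $\mathcal O(\sqrt n)$ everywhere and $o(1)$ on $U_0$.

*The wide gaps.* By Lemma 3.3, each wide gap lies within $2\pi/n$ of its endpoint in $F_H$. Along it, $\Theta$ has modulus one and a strictly increasing argument. There are three cases.

- On a gap at $0$, the rate of increase is at most $n+\varepsilon/20+o(1)$. The total change is less than $2\pi$.
- On a gap at $\pi$, the rate is at most $(1.05+o(1))n$. The total change is again less than $2\pi$.
- On any other wide gap, the same rate gives a change of at most $0.84\pi+o(1)$. Thus $\Theta$ stays within an angle $0.9\pi$ of $-1$.

In every case, $\Theta\ne1$ on the open gap.

*The measure.* The function $(1+\Theta)/(1-\Theta)$ has positive real part in the disk and equals $1+\mathcal O(z^n)$. By the Herglotz theorem,

$$\frac{1+\Theta(z)}{1-\Theta(z)}=\int_{\mathbf T}\frac{e^{it}+z}{e^{it}-z}\,d\lambda(t)$$

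for a probability measure $\lambda$ whose Fourier coefficients of orders $1,\dots,n-1$ vanish. Thus $\lambda$ is exact. Across a wide gap, the left side continues analytically with zero real part, so $\lambda$ vanishes there. Finally, the absolutely continuous part of $\lambda$ has density

$$\frac1{2\pi}\frac{1-|\Theta|^2}{|1-\Theta|^2}\ge\frac1{2\pi}\frac{1-|\Theta|}{1+|\Theta|}=\frac1{2\pi}\tanh\frac\psi2,$$

and this is $\gtrsim\varepsilon\omega$ on $G$. ■

It remains to show that the spread of $\lambda$ outweighs the effect of the narrow gaps.

*Proof of Theorem 3.2:* Let $R$ be given by (3.2). Suppose that $T\in\mathcal T_n$ is nonnegative on $F_R$ and has mean at most zero. It will be shown that $T=0$. Put $X=\int_{\mathbf T}|T|\omega\,dt$.

Since $\omega(s)\le\omega(t)(1+n|t-s|)^{3/2}$, inequality (3.4) gives

$$\sup_{U_\phi}\omega\cdot\sup_{U_\phi}\big(|T|+n^{-2}|T''|\big)\lesssim n\int_{\mathbf T\setminus U_\phi}\frac{|T(t)|\,\omega(t)\,dt}{(1+n|t-\phi|)^2}. \tag{3.6}$$

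First apply (3.6) at each $\rho\in F_H$ to bound $\int_{U_\rho}|T|\omega\,dt$, and add the results. The points of $F_H$ are fixed and distinct. Hence the kernels $(1+n|t-\rho|)^{-2}$ have sum at most $1+o(1)$. For $t\in U_{\rho'}$, their sum over $\rho\ne\rho'$ is $o(1)$. It follows that

$$\int_{\mathbf T\setminus G}|T|\omega\,dt\lesssim\int_G|T|\omega\,dt+o(1)X.$$

For large $n$, the last term can be absorbed, and Lemma 3.5 gives

$$\int|T|\,d\lambda\gtrsim\varepsilon\int_G|T|\omega\,dt\gtrsim\varepsilon X. \tag{3.7}$$

Next consider the negative part $T_-$. It vanishes on $F_R$, and $\lambda$ vanishes on the wide gaps. On a narrow gap $I$, the polynomial is nonnegative at both endpoints. Linear interpolation and (3.3) therefore give

$$T_-(t)\le\tfrac18|I|^2\sup_I|T''|\lesssim H^{-1/2}\,\omega(t)\,n^{-2}\sup_I|T''|,\qquad t\in I.$$

Divide $\mathbf T$ into $n$ equal arcs $S_j$ with centers $\phi_j$. A narrow gap which meets $S_j$ lies in $U_{\phi_j}$, and $\lambda(S_j)\lesssim1/n$ by Lemma 3.4. Thus (3.6) yields

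$$\int T_-\,d\lambda\lesssim H^{-1/2}\sum_j\int_{\mathbf T}\frac{|T(t)|\,\omega(t)\,dt}{(1+n|t-\phi_j|)^2}\lesssim H^{-1/2}X. \tag{3.8}$$

By exactness, $\int T\,d\lambda\le0$, which means that $\int|T|\,d\lambda\le2\int T_-\,d\lambda$. Combining (3.7) and (3.8) gives $\varepsilon X\lesssim H^{-1/2}X$. Choose $H$ to be a sufficiently large absolute multiple of $\varepsilon^{-2}$. Then $X=0$ for all large $n$, and (3.1) follows.

For large $n$, the two sides of (3.1) agree whenever $2n/\pi$ is at distance more than $2\varepsilon$ from the integers. Since $2/\pi$ is irrational, the sequence $2n/\pi$ is equidistributed modulo one. The orders at which (1.4) fails therefore have upper density at most $4\varepsilon$, and $\varepsilon$ is arbitrary. ■

## 4 Analysis in Higher Dimensions

In this section, the constant $1/\pi$ is shown to be independent of the dimension. In fact, the vectors may be taken from any spherical shell of fixed relative thickness beyond the critical radius. Let

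$$V_\nu(a,b)=\{v\in\mathbf Z^N:a\nu\le|v|\le b\nu\},$$

and let $\|p\|$ denote the maximum of $|p|$ on the unit sphere.

**Theorem 4.1** *Fix $N\ge2$ and $1/\pi<a<b$. For all sufficiently large $\nu$, identity (1.2) holds with nonnegative weights supported on $V_\nu(a,b)$. Consequently, (1.3) holds, and it remains true if the reach is measured in the Euclidean norm.*

The proof combines an approximate cubature rule with a sampling inequality. The threshold $1/\pi$ enters only in the first of these.

**Lemma 4.2** *Let $1/\pi<a<b$, and let $W$ be smooth with compact support in $(a,b)$ and $\int_{\mathbf R^N}W(|x|)\,dx=1$. For each $A>0$ there is a constant $K$ such that, for all large $\nu$ and all forms $p$ of degree $2\nu$,*

$$\Big|\nu^{-N}\sum_{v\ne0}W(|v|/\nu)\,p(v/|v|)-\int p\,d\sigma\Big|\le K\nu^{-A}\|p\|. \tag{4.1}$$

*Proof:* On the sphere, expand $p=\sum_{l\le2\nu}Y_l$ in spherical harmonics. Then $\|Y_l\|_{L^1(\sigma)}\le\|Y_l\|_{L^2(\sigma)}\le\|p\|$. Extend $Y_l$ to be homogeneous of degree zero. For a smooth radial function $\chi$ supported in $a<|x|<b$, define

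$$\mathcal I_{l,k}(\chi)=\int_{\mathbf R^N}\chi\,Y_l\,e^{-2\pi i\nu k\cdot x}\,dx.$$

By Poisson summation, the difference in (4.1) is $\sum_l\sum_{k\in\mathbf Z^N\setminus\{0\}}\mathcal I_{l,k}(W)$.

Put $\beta=2\pi\nu|k|$. For radial $f$,

$$(\Delta+\beta^2)(fY_l)=(\Delta f+\beta^2qf)\,Y_l,\qquad q=1-\frac{l(l+N-2)}{\beta^2|x|^2}.$$

For $k\ne0$ and $a\le|x|\le b$,

$$q\ge1-\frac{1+\mathcal O(1/\nu)}{(\pi a)^2}.$$

Since $\pi a>1$, each derivative of $1/q$ is bounded there uniformly in $l$, $k$ and large $\nu$.

The exponential is annihilated by $\Delta+\beta^2$. Taking $f=\chi/q$ and integrating by parts therefore gives

$$\mathcal I_{l,k}(\chi)=-\beta^{-2}\,\mathcal I_{l,k}\big(\Delta(\chi/q)\big).$$

After $j$ repetitions, $|\mathcal I_{l,k}(W)|\le K_j(\nu|k|)^{-2j}\|p\|$. Summation over $l$ and $k$, with $j$ large, proves (4.1). ■

The lattice directions are not dense on the scale $1/\nu$, so the required sampling inequality does not follow directly from Bernstein's inequality. It is obtained instead by passing to a limit of translates, in the manner of Beurling [3].

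**Lemma 4.3** *For any $0<a<b$ there is a constant $K$ such that, for all large $\nu$ and all forms $p$ of degree $2\nu$,*

$$\|p\|\le K\max_{v\in V_\nu(a,b)}|p(v/|v|)|. \tag{4.2}$$

*Proof:* Otherwise, along a sequence $\nu\to\infty$, there are forms $p_\nu$ and unit vectors $x_\nu$ with $|p_\nu(x_\nu)|=\|p_\nu\|=1$, while the maximum in (4.2) tends to zero. Subsequences will be taken without change of notation.

A form $p$ of degree $d$ satisfies $\|\partial_jp\|\le2d\|p\|$. This follows from Bernstein's inequality on great circles and Euler's identity. Hence the polynomials

$$f_\nu(y)=p_\nu(x_\nu+y/\nu)$$

satisfy $|\partial^\alpha f_\nu(0)|\le4^{|\alpha|}$. They may be assumed to converge locally uniformly to an entire function $f$ with $|f(0)|=1$.

Put $u_\nu=\nu x_\nu$. By a diagonal argument, assume that $k\cdot u_\nu$ converges in $[-\infty,\infty]$ for each $k\in\mathbf Z^N$. The vectors $k$ with a finite limit form a subgroup $\Gamma$, and the limit is additive on $\Gamma$. A basis of $\Gamma$ is linearly independent over $\mathbf R$. Hence there is $y_0\in\mathbf R^N$ with

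$$k\cdot(u_\nu+y_0)\to0\quad(k\in\Gamma),\qquad|k\cdot(u_\nu+y_0)|\to\infty\quad(k\notin\Gamma). \tag{4.3}$$

Let $I\subset(a,b)$ be any compact interval of positive length. Consider the image in $\mathbf R^N/\mathbf Z^N$ of the uniform distribution on $I$ under $s\mapsto s(u_\nu+y_0)$. By (4.3), its Fourier coefficients tend to $1$ on $\Gamma$ and to $0$ elsewhere. These measures therefore converge weakly to the Haar measure of the closed subgroup annihilated by $\Gamma$. That measure charges every neighborhood of $0$. Consequently, there are $s_\nu\in I$ and $v_\nu\in\mathbf Z^N$ with

$$v_\nu-s_\nu(u_\nu+y_0)\to0.$$

Assume that $s_\nu\to s\in I$.

Fix $j\in\mathbf Z^N$ and write $v_\nu+j=s_\nu(u_\nu+y_\nu)$. Then $y_\nu\to y_0+j/s$, and $v_\nu+j\in V_\nu(a,b)$ for large $\nu$. By homogeneity,

$$|f_\nu(y_\nu)|=|x_\nu+y_\nu/\nu|^{2\nu}\,\Big|p_\nu\Big(\frac{v_\nu+j}{|v_\nu+j|}\Big)\Big|\to0,$$

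since the first factor is at most $e^{2|y_\nu|}$. Thus $f(y_0+j/s)=0$ for all $j\in\mathbf Z^N$.

As $I$ was arbitrary, this holds for a dense set of $s\in(a,b)$. By analyticity, $f$ vanishes on every line through $y_0$ with an integer direction. The union of these lines is dense, so $f=0$. This contradicts $|f(0)|=1$. ■

*Proof of Theorem 4.1:* Choose $a<a'<b'<b$, and take $W\ge0$ as in Lemma 4.2 with $W>0$ on $[a',b']$. Suppose that $p$ is nonnegative on $V_\nu(a,b)$ and $\int p\,d\sigma\le0$.

All terms of the sum in (4.1) are nonnegative. With $A=N+1$, each is therefore $\mathcal O(\nu^{-N-1})\|p\|$. It follows that

$$0\le p(v/|v|)\le\mathcal O(\nu^{-1})\|p\|,\qquad v\in V_\nu(a',b').$$

By Lemma 4.3, $\|p\|\le\mathcal O(\nu^{-1})\|p\|$, and so $p=0$ for large $\nu$. Thus condition (c) of Lemma 2.2 holds.

Since $b$ may be taken arbitrarily close to $1/\pi$, this proves the upper bound in (1.3) for both norms. The lower bound follows from (2.3) and Theorem 3.1. ■

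The order beyond which Theorem 4.1 applies may depend on $N$. A bound which is uniform in $N$, with a larger constant, follows from Hausdorff's device [9] of taking products of a one-dimensional Gaussian rule.

**Theorem 4.4** *There is an absolute constant $K$ such that $R_N(\nu)\le K\nu$ for all $N\ge2$ and $\nu\ge2$.*

*Proof:* Let $g(x)=e^{-x^2/2}$. The Markov–Bernstein and restricted range inequalities for this weight [14] give an absolute constant $K_1$ with the following property. With $L=K_1\sqrt\nu$, every polynomial $q$ of degree at most $2\nu$ satisfies

$$\|q'g\|_{L^1}\le L\|qg\|_{L^1},\qquad\int_{|x|\ge L}|q|g\,dx\le\tfrac14\|qg\|_{L^1}.$$

Let $R=\lceil8L^2\rceil$ and $s=L/R$. Suppose that $q(sj)\ge0$ for all integers $|j|\le R$. Between consecutive nodes, $(qg)_-$ is bounded by the variation of $qg$ on that interval. Hence

$$\int_{-L}^L(qg)_-\,dx\le s\int_{-L}^L|q'-xq|\,g\,dx\le2sL\|qg\|_{L^1}\le\tfrac14\|qg\|_{L^1}.$$

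Adding the tail gives $\int(qg)_-\,dx\le\frac12\|qg\|_{L^1}$, and therefore $\int qg\,dx\ge0$.

By Farkas' lemma, the nodes $sj$ carry a nonnegative rule which reproduces the Gaussian moments up to order $2\nu$. Its $N$-fold product, applied to $(x\cdot\xi)^{2\nu}$, gives (1.2) after normalization. ■

## 5 Applications

In this section, weights of least reach are given for low orders in the plane, including those used in [12]. Each listed weight is assigned to all directions obtained from the indicated vector by permutations and sign changes, with $v$ and $-v$ counted once. Identity (1.2) is verified by comparing coefficients.

| $\nu$ | $w_{(1,0)}$ | $w_{(1,1)}$ | $w_{(2,1)}$ | $R_2(\nu)$ |
|---|---|---|---|---|
| 2 | $4/6$ | $1/6$ | $0$ | 1 |
| 3 | $8/10$ | $1/10$ | $0$ | 1 |
| 4 | $702/1260$ | $22/1260$ | $1/1260$ | 2 |
| 5 | $3510/5670$ | $55/5670$ | $1/5670$ | 2 |

For $\nu=6$ and $\nu=7$, the directions $(1,0)$, $(1,1)$, $(3,1)$ and $(2,1)$ have $\cos\phi=1$, $-1$, $7/25$ and $-7/25$, respectively. Give mass $527/2304$ to each of the first two values and $625/2304$ to each of the last two, symmetrically in $\phi$. The first three moments of $\cos\phi$ are then $0$, $1/2$ and $0$, so the measure is exact for $n=4$. Thus $R_2(6)=R_2(7)=3$. In all these cases, minimality follows from Theorem 3.1.

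The operators $\tilde B_h$ and $\tilde T_h$ therefore become consistent in the field through a change of weights alone. The operator $\tilde Q_h$ cannot be repaired in this way, even with weights of both signs. Indeed, the harmonic quartic $xy(x^2-y^2)$ has vanishing fourth differences along the axes and diagonals, whereas its penalty (2.2) is positive. The four knight's move directions remove this spurious null vector and restore isotropy.

For large orders, (1.3) shows that the smallest isotropic superposition with nonnegative weights extends about $\nu^2/\pi$ cells from its center. By comparison, the spline stencils of [12] extend $\nu$ cells.

## 6 Summary

The superposition of one-dimensional difference penalties has been examined with arbitrary lattice directions and weights. For $\nu\ge2$, it has been shown that the Sobolev seminorm in (1.1) is never recovered, and that consistency in the field forces the isotropic penalty (2.2). With nonnegative weights, the least reach for field consistency is the least height in Hilbert's identity. This has been found to be asymptotic to $\nu/\pi$ in every fixed dimension $N\ge2$, and to be bounded by an absolute multiple of $\nu$ in all dimensions. In the plane, it has been determined to within one for all large orders, and exactly outside a set of orders of density zero.

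Two questions are left open. The first is to decide between the two possible planar values when $\cot(\pi/2n)$ lies just below an integer. The second is whether $R_N(\nu)-\nu/\pi$ remains bounded for fixed $N\ge3$, where the compactness argument of Lemma 4.3 gives no rate.
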